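# PLAST: Pipeline-Leveraged Adaptive Sequential Testing, and the Time That Surrogates Can Save

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate outcomes are collected in the hope of ending an experiment sooner. We determine how much sooner this can be when nothing is assumed about the surrogates and the type-I error must be controlled in finite samples. Subjects enter over time, are assigned adaptively using their covariates, and reveal surrogates before their delayed primary outcomes. For every weakly closed null hypothesis, we identify the smallest expected duration, to first order as the level tends to zero, through a max–min information problem. One procedure, pipeline-leveraged adaptive sequential testing (PLAST), is optimal at every alternative among experiments that randomize equally until the first outcome arrives. It needs no smoothness, dimension or surrogacy condition. With two arms, it takes at most half a delay longer than an oracle that knows the population, and the constant one half is best possible. For the average treatment effect, a post-treatment surrogate can shorten the experiment by up to one half and never by more.

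## 1 Introduction

Adaptive experiments revise their treatment allocation as data accumulate, and sequential tests let them stop once the evidence suffices. Both tools weaken when the primary outcome takes months or years to arrive. At each analysis many subjects are then in the *pipeline*: they have been treated and have produced side information, but their outcomes are unknown.

Fan, Wang and Wei (2025) brought surrogates of arbitrary quality into adaptive design through their SLOACI framework. Two of their illustrations motivate the present work.

**Example 1.** A student writes a short text after a lesson, and a language model turns it into a prediction of a later score. The text is unstructured, and the treatment may change it in unknown ways. In an unrestricted model, such a surrogate gives no efficiency gain once all outcomes are observed (Kallus and Mao, 2025).

**Example 2.** In a class-size experiment, test scores arrive a year after assignment. Fan et al. handle this delay by batching and measure success by the years saved. Their tests use a student only after that student's score is known.

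Taken together, the examples suggest that the value of a post-treatment surrogate lies in the pipeline. They lead to a basic question. *Over all adaptive designs and all tests with exact error control, how early can an experiment end if its surrogates are available but cannot be trusted?*

In this paper, we answer this question to first order. Theorems 1 and 2 give a formula for the optimal duration and a procedure that attains it. They cover any number of arms and follow-up visits, and covariates and surrogates of any dimension. Theorem 3 quantifies the cost of having to assign subjects before any outcome is known. Theorem 4 gives sharp limits on the time that a surrogate can save.

The usual construction of anytime-valid tests fails here: once continuous pipeline surrogates are visible, every test supermartingale is powerless (Proposition 2). We instead multiply factors that are individually invalid, and charge them a single joint cost.

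### 1.1 Literature review

Max–min formulas for the optimal sample size originate with Chernoff (1959). They were developed for bandits by Garivier and Kaufmann (2016), for nonparametric rewards by Agrawal et al. (2020), and for parametric contextual models by Kato and Ariu (2021). Agrawal and Ramdas (2025) and Ram and Ramdas (2026) study power-one tests of general nulls from one i.i.d. stream. Sandoval et al. (2026) bound rejection times for multi-armed betting. In these works each outcome is observed immediately.

Delayed observations were studied by Anderson (1964). Galbraith and Marschner (2003) and Hampson and Jennison (2013) use short-term endpoints in Gaussian group-sequential trials, and Anderer et al. (2022) take a Bayesian approach. The surrogacy condition of Prentice (1989) underlies Athey et al. (2025), and Liu et al. (2026) quantify the efficiency gained by assuming it.

On the anytime-valid side, Kawato (2026) gives asymptotic inference based on a surrogate index. Lindon and Kallus (2026) treat a calendar-time estimand under staggered entry. Csillag et al. (2025) use predictions when labels are acquired by randomization. Sokolova and Sokolov (2026) point to delayed outcomes as a gap in e-process methodology.

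We borrow several ideas. The change of measure in our lower bound is classical. Covering a compact null by finitely many tests goes back at least to Dembo and Peres (1994). Products that are valid only jointly appear in the $k$-sample e-values of Turner et al. (2024). Our exposures are cohort-wise versions of the average propensity of Li and Simchi-Levi (2026).

Section 2 presents the model and PLAST. Section 3 states the optimality theory, Section 4 examines the role of surrogates, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Formulation of adaptive data collection with delays

Subjects $O_1,O_2,\dots$ are i.i.d. from a law $P$ on a compact metric space. The variable $O$ lists everything a subject could show under each arm $z\in\{0,\dots,M-1\}$. The baseline information $X$ and the records $R_{zj}$, $0\le j\le J$, are continuous functions of $O$ with values in compact metric spaces. Each record determines $X$ and the earlier records of the same arm. A subject reaches stage $j$ at age $D_j$, where $0=D_0\le\dots\le D_J=D$ are integers.

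At time $t$, the experimenter sees $X_t$ and draws $Z_t$ from $\pi_t(\cdot\mid X_t)$. The function $\pi_t$ is determined by the history $\mathcal F_{t-1}$, which may include external randomization. Every subject $i\le t$ then shows the record $R_{Z_ij}(O_i)$ for the largest $j$ with $D_j\le t-i$.

A *procedure* is a design together with a stopping time $\vartheta$ at which it rejects a null set of laws $\mathcal Q$. It has level $\alpha$ if $Q(\vartheta<\infty)\le\alpha$ for every $Q\in\mathcal Q$.

**Condition 1.** The set $\mathcal Q$ is nonempty and closed under weak convergence.

Our leading case is the **surrogate model**. Here $M=2$, $J=1$ and $O=(X,S(0),Y(0),S(1),Y(1))$. The outcomes lie in $[0,1]$. The variables $X$ and $S(z)$ lie in $\{0,1\}^{\mathbb N}$, which can encode vectors, text or images. We set
$$R_{z0}=(X,S(z)),\qquad R_{z1}=(X,S(z),Y(z)),\qquad \mathcal Q=\{Q:\tau(Q)\le0\},$$
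where $\tau(Q)=\mathbb E_Q\{Y(1)-Y(0)\}$. The treatment may affect the surrogate in any way.

If both counterfactual surrogates are observed, as in SLOACI, both are placed in $R_{z0}$. Condition 1 also allows nonconvex nulls, such as "arm 0 does not have the unique largest mean". Unbounded outcomes with a known second-moment bound are covered by working on $[-\infty,\infty]$.

*Notation.* We write $L=\log(1/\alpha)$ and $Pf=\int f\,dP$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}$ is its Bernoulli version. We use $0\cdot\infty=0$.

### 2.2 The oracle problem

An *exposure* is a collection of measurable functions $e_{zj}(x)\ge0$ whose sum $|e|$ does not depend on $x$. The realized exposure at time $t$ is
$$e^t_{zj}(x)=\sum_{i\le t}\pi_i(z\mid x)\,I(\text{subject } i\text{ is at stage } j\text{ at time } t).$$
Let $d_{zj}(x,Q)$ be the divergence between the conditional laws of $R_{zj}$ given $X=x$ under $P$ and under $Q$. The information that an exposure carries against $Q$ is
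$$\mathcal K(e,Q)=|e|\,\mathrm{KL}(P_X\|Q_X)+\sum_{z,j}\mathbb E_P\{e_{zj}(X)\,d_{zj}(X,Q)\}.\tag{1}$$

Durations grow in proportion to $L$, so we measure the delays on the same scale.

**Condition 2.** As $\alpha\to0$, $|D_j-\delta_jL|\le\sqrt L$ for constants $0=\delta_0\le\dots\le\delta_J=\delta$.

A *schedule* specifies measurable assignment probabilities $p_z(v,x)$ for each scaled entry time $v\ge0$. Its exposure at horizon $u$ is
$$e_{zj}(x)=\int_0^u p_z(v,x)\,I(\delta_j\le u-v<\delta_{j+1})\,dv,\qquad \delta_{J+1}=\infty.$$
A schedule has *run-in* $b\in[0,\infty]$ if $p_z(v,x)=1/M$ for $v<b$. A procedure has run-in $b$ if it assigns all subjects $i\le bL$ with equal probabilities.

Let $\mathcal E_b(u)$ be the set of exposures at horizon $u$ of schedules with run-in $b$. Define
$$I_b(u)=\sup_{e\in\mathcal E_b(u)}\ \inf_{Q\in\mathcal Q}\mathcal K(e,Q),\qquad T_b(P)=\inf\{u>0:I_b(u)>1\}.\tag{2}$$
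The case $b=0$ allows every design, and $b=\infty$ is the ordinary randomized trial. The case $b=\delta$ randomizes equally until the first primary outcome arrives.

The set $\mathcal E_b(u)$ has a simple description. Let $\ell_j$ be the length of the interval of entry times that are at stage $j$, and let $\beta_j$ be the length of its overlap with $[0,b)$. Then $\mathcal E_b(u)$ consists of the measurable maps from $x$ into the polytope
$$\Big\{e:\ e_{zj}\ge\beta_j/M,\ \ \sum_ze_{zj}=\ell_j\Big\}.\tag{3}$$
Each such map is produced by using the probabilities $(e_{zj}-\beta_j/M)/(\ell_j-\beta_j)$ on the part of interval $j$ after the run-in.

### 2.3 A warm-up under equal allocation

Consider the surrogate model with equal allocation at a fixed time $t>D$. Let $f_z(x,s)\in[0,1]$ be any fixed predictions of the outcome, and let $0\le\lambda<(t-D)/4$. Give a pipeline subject the factor $a_{z0}$ and a completed subject the factor $a_{z1}$, where
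$$a_{z0}=1+\frac{2\lambda(2z-1)f_z}{t},\qquad a_{z1}=a_{z0}+\frac{2\lambda(2z-1)\{Y(z)-f_z\}}{t-D}.$$
Under the null, either factor can have mean above one. However, if $1+m_i$ is the mean of the factor of subject $i$, then
$$\sum_{i\le t}m_i=\lambda\,\mathbb E_Q\sum_z(2z-1)\{f_z+Y(z)-f_z\}=\lambda\tau(Q)\le0.$$
By independence, the product of all $t$ factors has mean $\prod_i(1+m_i)\le\exp(\sum_im_i)\le1$. Any bias in the predictions is cancelled by the completed subjects.

### 2.4 PLAST under the general framework

A *bet* $a$ assigns to each pair $(z,j)$ a measurable function $a_{zj}$ of the record, bounded away from zero and infinity. Its gain and cost are the following functions of $O$:
$$g_{e,a}=\sum_{z,j}e_{zj}(X)\log a_{zj}(R_{zj}),\qquad c_{e,a}=\sum_{z,j}e_{zj}(X)\{a_{zj}(R_{zj})-1\}.$$
Let $\Lambda_t(a)$ be the sum of $\log a_{Z_ij}$ over subjects $i\le t$, each evaluated at its record at time $t$. Fix a uniformly dense sequence $a^1,a^2,\dots$ in the set of continuous bets. PLAST rejects at the first time $t$ with
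$$\inf_{Q\in\mathcal Q}\ \max_{l\le t}\ \{\Lambda_t(a^l)-Qc_{e^t,a^l}\}\ \ge\ L+\log(2t^3).\tag{4}$$

A *plan* is a pair $(u,e)$, where $u>0$ is rational and $e$ comes from a fixed countable dense subset of the continuous members of $\mathcal E_b(u)$. Enumerate the plans once. Let $q\le\log L$ be the largest integer such that the first $q$ horizons, and all values of the first $q$ bets, lie in $[1/\log L,\log L]$. Set $q=0$ if there is none. Then $q\to\infty$ as $\alpha\to0$.

**Algorithm 1 (PLAST with run-in $b\ge\delta$).** Check (4) at every time, and assign subjects as follows.

1. **Initialization.** Put $k=\lceil\sqrt L\rceil$. Use equal allocation up to time $\max(bL,D+k)$.
2. **Estimation.** When the first $k$ subjects are complete, compute for the first $q$ plans and bets
$$\hat g_{e,a}=\frac Mk\sum_{i\le k}\sum_je_{Z_ij}(X_i)\log a_{Z_ij}\{R_{Z_ij}(O_i)\}.$$
3. **Selection.** Among the first $q$ plans, choose the first with the smallest horizon $u$ subject to
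$$\inf_{Q\in\mathcal Q}\max_{l\le q}\{\hat g_{e,a^l}-Qc_{e,a^l}\}\ge1+L^{-1/10}.$$
4. **Execution.** After initialization, assign each subject $i\le\lceil uL\rceil$ by the plan's schedule at $v=i/L$. Use equal allocation beyond the plan's horizon, or throughout if no plan qualifies.

The realized exposures are continuous in $x$. The infimum in (4) may therefore be taken over a countable dense subset of $\mathcal Q$, and it is measurable.

## 3 Theoretical investigation

### 3.1 Validity and the optimal duration

**Theorem 1.** For every design, all delays, every $\alpha\in(0,1)$ and every $Q\in\mathcal Q$,
$$Q\big\{\Lambda_t(a^l)-Qc_{e^t,a^l}\ge L+\log(2t^3)\ \text{for some } t\text{ and some } l\le t\big\}\le\alpha.$$
In particular, PLAST has level $\alpha$.

Call $P$ *distinguishable* if no $Q\in\mathcal Q$ gives every complete record $R_{zJ}$ the same law as $P$ does. Otherwise no level-$\alpha$ procedure has power above $\alpha$. In the surrogate model, $P$ is distinguishable exactly when $\tau(P)>0$.

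**Theorem 2 (Optimal duration).** Suppose that Conditions 1 and 2 hold and that $P$ is distinguishable. Let $b\in[0,\infty]$ and $\alpha\to0$.

(i) Every family of level-$\alpha$ procedures with run-in $b$ satisfies $P(\vartheta\le uL)\to0$ for each $u<T_b(P)$. Hence $\liminf\mathbb E_P\vartheta/L\ge T_b(P)$.

(ii) If $b\ge\delta$, then PLAST, which does not depend on $P$, satisfies
$$\lim_{\alpha\to0}\frac{\mathbb E_P\vartheta}{\log(1/\alpha)}=T_b(P)<\infty.$$

(iii) If $b<\delta$, the same limit is attained by a level-$\alpha$ procedure whose design is tuned to $P$.

Thus $T_0$ is the exact oracle duration over all designs and tests. The duration $T_\delta$ is attained at all alternatives at once, with one update of the allocation. Taking $b=\infty$ shows that (4) is also a first-order optimal way to monitor an ordinary randomized trial.

### 3.2 The cost of assigning before any outcome is known

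**Theorem 3.** (i) For every $P$ and every finite $b$,
$$T_0(P)\le T_b(P)\le T_0(P)+(1-1/M)\,b.$$

(ii) Consider the surrogate model under Condition 2 with $\delta\ge1$, and fix any law of $(X,S(0),S(1))$. There are two alternatives $P^0,P^1$ with this law such that every family of level-$\alpha$ procedures satisfies
$$\liminf_{\alpha\to0}\ \max_{z}\Big\{\frac{\mathbb E_{P^z}\vartheta}{L}-T_0(P^z)\Big\}\ge\frac\delta2-\sqrt{8\delta}.$$

With two arms and $b=\delta$, PLAST loses at most half a delay relative to the oracle. Part (ii) shows that no procedure can guarantee a smaller fraction for long delays, even by letting the surrogates drive the early allocation.

The loss can also be zero. By (3), an exposure that gives every arm at least $\delta/M$ completed subjects at every $x$ already belongs to $\mathcal E_\delta(u)$. Whenever such exposures suffice for the oracle, $T_\delta=T_0$.

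## 4 The role of surrogates

Throughout this section we work in the surrogate model with $\tau=\tau(P)>0$.

### 4.1 Time saved by the surrogates

Let $T_b^Y$ be the duration (2) when the surrogates are removed from the records.

**Theorem 4.** Let $b\in[0,\infty]$.

(i) We have
$$\max\{\delta,\ T_b^Y-\delta\}\le T_b\le T_b^Y.$$
Hence $T_b\ge T_b^Y/2$, and $T_b=T_b^Y$ when $\delta=0$.

(ii) Let $X$ be constant. Let $Y(1)$ and $1-Y(0)$ be Bernoulli$(p)$ with $1/2<p<1$, and let the first bit of $S(z)$ equal $Y(z)$. Put $\kappa=\mathrm{kl}(p,1/2)$. If $\delta\le(1-p)/(p\kappa)$, then
$$T_b=1/\kappa,\qquad T_b^Y=\delta+1/\kappa.$$
For every $\delta$, $T_b\ge\delta+1/\{p\log(2p)\}$.

(iii) Suppose that under $P$ each $S(z)$ has no atoms conditionally on $X$. Then Theorem 2(i) holds, with the same $T_b(P)$, for procedures whose level is controlled only at the null laws under which $Y(z)=f(X,S(z))$, $z=0,1$, for some measurable $f$.

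In part (ii), the surrogate erases the entire delay, although the test remains valid for arbitrarily misleading surrogates. At the largest permitted $\delta$, the ratio $T_b/T_b^Y$ equals $p$. The factor one half in part (i) is therefore sharp.

Part (iii) shows that assuming even perfect surrogacy saves no further time for a continuous surrogate, unless the link $f$ or the surrogate laws are restricted. This contrasts with the pointwise efficiency gain from surrogacy in Liu et al. (2026). The proof follows the hardness arguments of Robins and Ritov (1997) and Shah and Peters (2020).

### 4.2 Small effects

Choose $[0,1]$-valued versions of $\mu_z=\mathbb E\{Y(z)\mid X,S(z)\}$ and $\bar\mu_z=\mathbb E\{Y(z)\mid X\}$. Put
$$\tau(X)=\bar\mu_1-\bar\mu_0,\qquad w_z=\mathrm{var}(\mu_z\mid X),\qquad r_z=\mathbb E[\{Y(z)-\mu_z\}^2\mid X].$$
For an exposure with total $u$, write $n_z=e_{z1}$ and $N_z=e_{z0}+e_{z1}$, and define
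$$V(e)=\frac{\mathrm{var}\{\tau(X)\}}{u}+\sum_z\mathbb E\Big(\frac{w_z}{N_z}+\frac{r_z}{n_z}\Big).$$

**Proposition 1.** Suppose that $V(e)>0$ and $n_z\ge\underline n>0$ for both arms. Let $\eta=\tau/\{\underline nV(e)\}$. As $\eta\to0$, with an absolute implied constant,
$$\inf_{Q\in\mathcal Q}\mathcal K(e,Q)=\{1+O(\eta)\}\,\frac{\tau^2}{2V(e)}.$$

In this regime the design problem consists of two nested Neyman allocations. Completed subjects reduce the residual variances $r_z$, and all enrolled subjects reduce the explained variances $w_z$.

For equal allocation, define
$$\varsigma^2=\mathrm{var}\{\tau(X)\}+2\sum_z\mathbb E(w_z+r_z),\qquad \rho^2=1-\frac{2\sum_z\mathbb Er_z}{\varsigma^2},\qquad n^*=\frac{2\varsigma^2}{\tau^2}.$$
If $\eta_0=\tau/\{(1-\rho^2)\varsigma^2\}\to0$, then uniformly in $\delta$,
$$T_\infty=\{1+O(\eta_0)\}\ \frac{\delta+n^*+\sqrt{(\delta+n^*)^2-4\rho^2\delta n^*}}{2}.\tag{5}$$
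This agrees with the Gaussian information calculation for short-term endpoints (Galbraith and Marschner, 2003). For example, when $\delta=n^*$, raising $\rho^2$ from $0$ to $3/4$ reduces the duration from $2n^*$ to $1.5n^*$.

The Gaussian formula can be too optimistic for perfect surrogates. At $\rho=1$ and $\delta>n^*$, it predicts no wait after the first outcome. Theorem 4(ii) shows that the scaled wait is at least about $2/\tau$, because a valid test must rule out rare failures of the surrogate.

### 4.3 Why test supermartingales do not suffice

**Proposition 2.** Let $D\ge1$ and use equal allocation. Let $G_t\ge0$ be a function of the data seen by time $t$, with $G_0=1$. Suppose that $(G_t)$ is a supermartingale in the filtration of those data under every $Q\in\mathcal Q$. Then $P(\sup_tG_t\ge1/\alpha)\le\alpha$ for every $P$ under which $S(0)$ and $S(1)$ have no atoms.

One can restore a martingale by hiding the pipeline, but this discards the source of the gain. Ramdas et al. (2022) found a similar failure of supermartingales in testing exchangeability.

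### 4.4 Comparison with existing results

*First*, the empirical Bernstein test of Fan et al. (2025) is not of optimal order as $\alpha\to0$, even without delay. When its variance estimates stay bounded away from zero, its stakes up to time $t$ sum to $O(\sqrt{Lt/\log t})$. It therefore cannot reject before a time of order $L\log L$. PLAST attains order $L$ with the optimal constant.

*Second*, compared with the max–min results in Section 1.1, Theorem 2 allows delays, partial records, unrestricted covariates and nonparametric nulls together. Delay also changes the form of the answer, since by Theorem 3 the oracle constant need not be attainable at all alternatives at once.

*Third*, compared with Gaussian and Bayesian designs for short-term endpoints, our error control needs no model linking surrogates to outcomes.

## 5 Discussion

Several questions remain open. *First*, while validity is exact for every $\alpha$, optimality is first order and pointwise in $P$. A rate would require a complexity restriction, such as the Hölder conditions of Fan et al. (2025). *Second*, the dense list of bets establishes attainability and is not meant to be computationally efficient. The bets of Section 2.3 are explicit, but we have not studied them numerically. *Third*, the transfer of information from completed subjects to the pipeline relies on a stable population, and drift would require a different analysis.

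---

# Supplementary Material

## S.1 Preliminary lemmas

For a schedule, put $C_z(v,x)=\int_0^vp_z(v',x)\,dv'$, with $C_z=0$ for $v<0$. Its exposure at horizon $u$ has tail sums $\sum_{j'\ge j}e_{zj'}=C_z(u-\delta_j,\cdot)$.

**Lemma S.1.** The quantity $\mathcal K(e,Q)$ does not decrease when all tail sums of $e$ increase. Moreover, $I_b(\lambda u)\ge\lambda I_b(u)$ for $\lambda\ge1$.

*Proof.* By data processing, $d_{zj}$ is nondecreasing in $j$. Hence
$$\sum_je_{zj}d_{zj}=\int_0^\infty\sum_je_{zj}I(d_{zj}>y)\,dy$$
is an integral of tail sums. The total $|e|$ is a sum of tail sums, and the first claim follows.

For the second claim, the stretched schedule $p_z(v/\lambda,x)$ still has run-in $b$. Its tail sums at horizon $\lambda u$ are $\lambda C_z(u-\delta_j/\lambda,x)\ge\lambda C_z(u-\delta_j,x)$. Since $\mathcal K$ is linear in $e$, the claim follows. ∎

**Lemma S.2.** For every exposure $e$ with $|e|>0$ and every $Q$,
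$$\mathcal K(e,Q)=\sup_a\{Pg_{e,a}-Qc_{e,a}\}.$$
The supremum is the same over all bets and over continuous bets.

*Proof.* Draw $O$, and then draw $(z,j)$ with probabilities $e_{zj}(X)/|e|$. Let $\mu$ and $\nu$ be the laws of $(z,j,R_{zj})$ when $O\sim P$ and $O\sim Q$. The chain rule gives $\mathcal K(e,Q)=|e|\,\mathrm{KL}(\mu\|\nu)$.

The Donsker–Varadhan formula states that on a Polish space
$$\mathrm{KL}(\mu\|\nu)=\sup_f\{\mu f-\log\nu e^f\},$$
where $f$ may range over bounded continuous or bounded measurable functions (Dupuis and Ellis, 1997, Lemma 1.4.3). Use $\log y=\min_{\theta>0}(\theta y-1-\log\theta)$ and put $a=\theta e^f$. The formula becomes $\sup_a\{\mu\log a-\nu(a-1)\}$. Multiplying by $|e|$ completes the proof. ∎

The next lemma is the reason that no smoothness condition is needed.

**Lemma S.3.** If $u$ is rational and $I_b(u)>1$, there are a plan $(u,e)$ and an integer $q_0$ such that
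$$\min_{Q\in\mathcal Q}\max_{l\le q_0}\{Pg_{e,a^l}-Qc_{e,a^l}\}>1.$$

*Proof.* The set $\mathcal Q$ is weakly compact. Choose $e\in\mathcal E_b(u)$ with $\mathcal K(e,Q)>1$ for all $Q\in\mathcal Q$. By Lusin's theorem, there are increasing compact sets $F_k$ with $P_X(F_k)\to1$ such that the restriction of $e$ to each $F_k$ is continuous.

**Step 1.** Fix $Q\in\mathcal Q$. Lemma S.2 gives a continuous bet $a$ with $Pg_{e,a}-Qc_{e,a}>1$. Let $\epsilon>0$ be its smallest value. Let $\tilde a$ equal $a$ when $X\in F_k$ and equal $\epsilon$ otherwise. Then $c_{e,\tilde a}\le c_{e,a}$, and $Pg_{e,\tilde a}\to Pg_{e,a}$ as $k\to\infty$. Hence, for some $k$,
$$Pg_{e,\tilde a}-Qc_{e,\tilde a}>1.\tag{S.1}$$

On the closed set $\{X\in F_k\}$, the function $c_{e,\tilde a}$ is continuous and at least $u(\epsilon-1)$. Elsewhere it equals $u(\epsilon-1)$. It is therefore upper semicontinuous. By the portmanteau theorem, (S.1) holds on a neighborhood of $Q$.

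**Step 2.** Cover $\mathcal Q$ by finitely many such neighborhoods, and let $k^*$ be the largest index used. Extend $e$ from $F_{k^*}$ to a continuous map by Tietze's theorem, and project onto the polytope (3). Call the result $e'$.

Outside its own set $F_k$, each selected bet is constant, so its gain and cost there depend only on the total $u$. Replacing $e$ by $e'$ thus changes none of these gains and costs. By Lemma S.2, $\mathcal K(e',Q)>1$ for all $Q\in\mathcal Q$.

**Step 3.** Each map $Q\mapsto Pg_{e',a^l}-Qc_{e',a^l}$ is continuous, and their supremum over $l$ is $\mathcal K(e',Q)$. By compactness, finitely many of them have a maximum whose minimum over $\mathcal Q$ exceeds one. This strict inequality survives a small uniform perturbation of $e'$ into the list of plans. ∎

## S.2 Proofs of theoretical results

Let $\mathcal H_i$ be generated by the external randomization and $(O_l,Z_l)_{l\le i}$. It contains $\mathcal F_i$. For a *fixed* calendar time, we use martingales in order of enrollment with respect to $(\mathcal H_i)$.

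### S.2.1 Proof of Theorem 1

Fix $t$ and a bet $a$. Let $A_i$ be the factor of subject $i$ at time $t$, and let $j_i$ be its stage, which is not random. Then $\mathbb E_Q(A_i\mid\mathcal H_{i-1})=1+m_i$, where
$$m_i=\int\sum_z\pi_i(z\mid X)\{a_{zj_i}(R_{zj_i})-1\}\,dQ.$$
On every path, $\sum_{i\le t}m_i=Qc_{e^t,a}$. Since $(1+m_i)e^{-m_i}\le1$, iterated conditioning gives
$$\mathbb E_Q\exp\{\Lambda_t(a)-Qc_{e^t,a}\}\le1.$$
By Markov's inequality and a union bound, the probability in the theorem is at most $\sum_tt\cdot\alpha/(2t^3)\le\alpha$. ∎

### S.2.2 Proof of Theorem 2(i)

It suffices to treat $0<u<T_b(P)$ with $u\notin\{\delta_0,\dots,\delta_J\}$. Lemma S.1 gives $I_b(u)<1$. Choose $\theta<1$ and $\epsilon\in(0,1)$ with $I_b(u)<(1-\epsilon)\theta$. Let $j^*$ be the largest $j$ with $\delta_j<u$, and let $\bar e\in\mathcal E_b(u)$ be the exposure of equal allocation.

**Step 1. Finitely many nulls suffice.** For each $e\in\mathcal E_b(u)$, some $Q\in\mathcal Q$ satisfies
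$$\mathcal K\{(1-\epsilon)e+\epsilon\bar e,\,Q\}<(1-\epsilon)\theta.$$
Hence $\mathcal K(e,Q)<\theta$ and $\mathcal K(\bar e,Q)<\infty$. Since $\bar e_{zj^*}>0$, all $d_{zj}(\cdot,Q)$ with $j\le j^*$ are integrable. Thus $\mathcal K(\cdot,Q)$ is weak-star continuous on $\mathcal E_b(u)$, viewed in $L^\infty(P_X)$.

By (3), this set is weak-star compact. There is therefore a finite set $\mathcal Q_0$ of such nulls with
$$\min_{Q\in\mathcal Q_0}\mathcal K(e,Q)<\theta\quad\text{for all } e\in\mathcal E_b(u).$$

Put $t=\lfloor uL\rfloor$. For large $L$, only stages $j\le j^*$ occur at time $t$. Consider the schedule that equals $\pi_{\lceil vL\rceil}$ for $b<v\le t/L$ and is uniform elsewhere. By Condition 2, its exposure is within $O(L^{-1/2})$ of $e^t/L$, uniformly in $x$ and in the history. Hence, on every path,
$$\min_{Q\in\mathcal Q_0}\mathcal K(e^t,Q)\le\{\theta+o(1)\}L.\tag{S.2}$$

**Step 2. Change of measure.** Fix $Q\in\mathcal Q_0$. The records at time $t$ determine everything that the design saw earlier. Revealing them in order of enrollment shows that the assignment probabilities cancel from the likelihood ratio on $\mathcal F_t$. Its logarithm is
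$$H_Q=\sum_{i\le t}\log\frac{dP_{Z_ij_i}}{dQ_{Z_ij_i}}\{R_{Z_ij_i}(O_i)\},$$
where $P_{zj}$ and $Q_{zj}$ are the laws of $R_{zj}$.

Under $P$, the conditional means of the summands add up to $\mathcal K(e^t,Q)$. The summands are dominated in absolute value by the i.i.d. integrable variables
$$\sum_z\sum_{j\le j^*}\Big|\log\frac{dP_{zj}}{dQ_{zj}}\{R_{zj}(O_i)\}\Big|.$$
Truncation and the martingale variance bound give $H_Q=\mathcal K(e^t,Q)+o_P(L)$.

Fix $\theta'\in(\theta,1)$. By (S.2), $\min_{Q\in\mathcal Q_0}H_Q\le\theta'L$ with probability tending to one. For each $Q\in\mathcal Q_0$,
$$P(\vartheta\le t,\ H_Q\le\theta'L)\le e^{\theta'L}Q(\vartheta\le t)\le\alpha^{1-\theta'}.$$
Summing over $\mathcal Q_0$ gives $P(\vartheta\le t)\to0$. ∎

### S.2.3 Proof of Theorem 2(ii) and (iii)

**Step 1. A tail bound.** Let $e^\infty$ put weight $1/M$ on each pair $(z,J)$ and zero elsewhere. Distinguishability gives $\mathcal K(e^\infty,Q)>0$ for every $Q\in\mathcal Q$. As in Step 3 of Lemma S.3, there is a $q_1$ with
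$$\gamma:=\min_{Q\in\mathcal Q}\max_{l\le q_1}\{Pg_{e^\infty,a^l}-Qc_{e^\infty,a^l}\}>0.$$
Equal allocation then gives $I_b(u)\ge(u-\delta)\gamma$, so $T_b(P)<\infty$.

At any time $t\ge L^2$, all but $O(L\log L)$ subjects are complete and were assigned with equal probabilities. Thus $e^t/t=e^\infty+o(1)$ uniformly. For fixed $t$ and $a$, the difference $\Lambda_t(a)-Pg_{e^t,a}$ is a sum of $t$ martingale differences bounded by $2\|\log a\|_\infty$. Azuma's inequality gives constants $C,c>0$ such that, for large $L$,
$$P(\vartheta>t)\le Ce^{-ct}\qquad\text{for all } t\ge L^2.\tag{S.3}$$

**Step 2. The good event.** Consider the event that, for the first $q$ plans and bets and all $t\le L\log L+1$,
$$|\hat g_{e,a}-Pg_{e,a}|\le L^{-1/8},\qquad |\Lambda_t(a)-Pg_{e^t,a}|\le L^{7/8}.$$
Each $\hat g_{e,a}$ is an average of $\lceil\sqrt L\rceil$ i.i.d. unbiased terms bounded by $M\log^2L$. By the Hoeffding and Azuma inequalities, this event has probability $1-o(L^{-2})$.

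**Step 3. Rejection by the planned time.** Fix a rational $u_0>T_b(P)$. Lemma S.1 gives $I_b(u_0)>1$. For large $L$, on the good event, the plan supplied by Lemma S.3 passes the selection step. The selected plan $(u,e)$ therefore has $u\le u_0$.

Put $t_1=\lceil uL\rceil$, so that $t_1\ge q$. Since $b\ge\delta$, initialization extends beyond the run-in by $O(\sqrt L)$ subjects at most. Together with Condition 2, this gives $e^{t_1}=Le+O(\sqrt L)$ uniformly in $x$ and in the plan. On the good event, the left side of (4) at time $t_1$ is thus at least
$$L(1+L^{-1/10})-2L^{7/8}-O(\sqrt L\log L).$$
This exceeds $L+\log(2t_1^3)$ for large $L$, so $\vartheta\le u_0L+1$.

Combining this with (S.3) gives $\mathbb E_P\vartheta\le u_0L+1+o(1)$. Letting $u_0\downarrow T_b(P)$ and using part (i) proves part (ii).

For part (iii), replace $\hat g_{e,a}$ by $Pg_{e,a}$, select the plan at time zero, and end initialization at time $bL$. Theorem 1 and the three steps above apply unchanged. ∎

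### S.2.4 Proof of Theorem 3

(i) The first inequality holds because $\mathcal E_b(u)\subset\mathcal E_0(u)$. For the second, take any schedule, fix $x$, and put $h=(1-1/M)b$. For $v\ge b$, define
$$B_z(v)=\max\{b/M,\ C_z(v-h)\},\qquad C'_z(v)=B_z(v)+\frac1M\Big\{v-\sum_{z'}B_{z'}(v)\Big\}.$$
For $0\le v\le b$, put $C'_z(v)=v/M$.

We have $B_z(b)=b/M$, and $\sum_zB_z$ has slope at most one. The functions $C'_z$ are therefore nondecreasing and Lipschitz, and they sum to $v$. Their derivatives form a schedule with run-in $b$.

Moreover, $C'_z(v)\ge C_z(v-h)$ for every $v$. For $v\ge b$ this holds by construction, and for $v\le b$ it follows from $v-h\le v/M$. Lemma S.1 gives $I_b(u+h)\ge I_0(u)$, which proves the claim.

(ii) Choose $\Delta\in(0,1/2)$ with $\kappa:=\mathrm{kl}(1/2+\Delta,1/2)=1/(2\delta)$. Then $2\Delta^2<\kappa\le4\Delta^2$. Let the outcomes be independent of $(X,S(0),S(1))$, with the following laws:

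- Under $P^1$, $Y(1)\sim\text{Bernoulli}(1/2+\Delta)$ and $Y(0)=1/2$.
- Under $P^0$, $Y(0)\sim\text{Bernoulli}(1/2-\Delta)$ and $Y(1)=1/2$.

*The oracle.* Under $P^1$, take completed exposures $e_{11}=1/\kappa$ and $e_{01}=1/\Delta$. Use factors equal to one for pipeline subjects, and the positive factors
$$a_{11}=1+4\Delta\{Y(1)-1/2\},\qquad a_{01}=1-(4\Delta^2/\kappa)\{Y(0)-1/2\}.$$
The cost is $(4\Delta/\kappa)\{Y(1)-Y(0)\}$ and the expected gain is $1$. Lemmas S.1 and S.2 give
$$T_0(P^1)\le\delta+1/\kappa+1/\Delta\le3\delta+\sqrt{8\delta}.$$
The same bound holds for $P^0$ by symmetry.

*An arbitrary procedure.* Fix $\epsilon\in(0,1/2)$ and put $m=(1-\epsilon)L/\kappa$. Compare $P^z$ with the null obtained by setting $\Delta=0$. The log-likelihood ratio is a random walk with drift $\kappa$, indexed by the number of observed outcomes in arm $z$. With probability tending to one, it stays below $(1-\epsilon/2)L$ for its first $m$ steps. By change of measure, rejection below that value has probability at most $\alpha^{\epsilon/2}$. Thus, with probability tending to one, there is no rejection before $m$ outcomes of arm $z$ have been seen.

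Let $\nu_z$ count the assignments to arm $z$ among the first $D$ subjects. At most $\nu_z+(\vartheta-2D)_+$ outcomes of that arm are seen by time $\vartheta$. Since $m>D$ for large $L$, we obtain $\vartheta\ge2D+m-\nu_z$ with probability tending to one.

The pair $(\nu_0,\nu_1)$ has the same law under both alternatives, and it sums to $D$. Hence
$$\tfrac12\sum_z\mathbb E_{P^z}\vartheta\ge\tfrac32D+m-o(L).$$
Divide by $L$, and let $\alpha\to0$ and then $\epsilon\to0$. The right side tends to $7\delta/2$. Subtracting the oracle bound completes the proof. ∎

### S.2.5 Proof of Theorem 4

(i) Data processing gives $T_b\le T_b^Y$. For $u\le\delta$, the null that keeps the law of $(X,S(0),S(1))$ and sets both outcomes to zero has $\mathcal K=0$. Hence $T_b\ge\delta$.

Next, extend any null law for the problem without surrogates by drawing $S(z)$ from its conditional law under $P$ given $(X,Y(z))$. The extension is null and leaves $d_{z1}$ unchanged, and $d_{z0}\le d_{z1}$. Every subject enrolled by scaled time $u$ is complete at time $u+\delta$. Writing $I_b^Y$ for the value (2) without surrogates, we obtain $I_b(u)\le I_b^Y(u+\delta)$. Therefore $T_b^Y\le T_b+\delta$.

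(ii) Put $U_1=Y(1)$ and $U_0=1-Y(0)$. Let $\hat U_z\in\{0,1\}$ be the value of $U_z$ indicated by the first bit of $S(z)$. Here $\tau=2p-1$. Under equal allocation at horizon $u$, take
$$a_{z0}=1+2\tau(\hat U_z-1/2),\qquad a_{z1}=a_{z0}+\frac{2\tau u}{u-\delta}(U_z-\hat U_z).$$
These factors are positive on the whole record space when $u>\delta p/(1-p)$. The cost is $u\tau\{Y(1)-Y(0)\}$. Under $P$ we have $U_z=\hat U_z$, so the expected gain is $u\kappa$. Under the stated bound on $\delta$, Lemma S.2 gives $T_b\le1/\kappa$.

The null with two Bernoulli$(1/2)$ outcomes gives $T_b^Y\ge\delta+1/\kappa$. By part (i), both bounds are equalities.

For the last claim, keep the surrogates, and retain each value $U_z=1$ with probability $1/(2p)$, replacing it by zero otherwise. The resulting law is null, with $d_{z0}=0$ and $d_{z1}=p\log(2p)$. Hence $I_b(u)\le(u-\delta)_+\,p\log(2p)$.

(iii) Modify each $Q$ in the finite set $\mathcal Q_0$ of Section S.2.2 as follows. Make the two arms independent given $X$. Whenever $S(z)$ is an atom of its conditional law given $X$, redraw it independently from a fixed atomless law. Call the result $Q'$.

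The redrawing affects only a $P$-null set of records. By data processing, no $d_{zj}$ increases, while $\tau$ and the law of $X$ are unchanged. The argument of Section S.2.2 therefore applies with $Q'$, once we show that $Q'(\vartheta\le t)\le\alpha$ for each fixed $t$ and $\alpha$.

Draw $k+1$ subjects from $Q'$, and reset the outcomes of the last to $Y(1)=0$ and $Y(0)=1$. Let $Q_k$ give mass $k^{-1/3}$ to this last subject and equal masses to the others. All $2(k+1)$ surrogate values are distinct almost surely, so $Y(z)=f(X,S(z))$ under $Q_k$ for some $f$. By Chebyshev's inequality, $\tau(Q_k)\le0$ with probability tending to one. On that event, $Q_k(\vartheta\le t)\le\alpha$.

After averaging over $Q_k$, the law of $t$ draws is within total variation $t^2/k+tk^{-1/3}$ of the law of $t$ draws from $Q'$. Letting $k\to\infty$ proves the claim. ∎

### S.2.6 Proof of Proposition 1 and formula (5)

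Write $V=V(e)$ and define
$$\phi^X=\frac{\tau(X)-\tau}{u},\qquad \phi^S_z=\frac{(2z-1)(\mu_z-\bar\mu_z)}{N_z},\qquad \phi^Y_z=\frac{(2z-1)\{Y(z)-\mu_z\}}{n_z}.$$
Each is bounded by $2/\underline n$. Under $P$, they are successive martingale differences as $X$, $S(z)$ and $Y(z)$ are revealed.

*Lower bound.* Take $\lambda=\tau/V$ and the bet
$$a_{z0}=1+\lambda(\phi^X+\phi^S_z),\qquad a_{z1}=a_{z0}+\lambda\phi^Y_z.$$
All factors are $1+O(\eta)$, and $c_{e,a}=\lambda\{Y(1)-Y(0)-\tau\}$. Thus $-Qc_{e,a}\ge\lambda\tau$ for every null $Q$. Expanding the logarithm and using orthogonality gives $Pg_{e,a}=-\{1+O(\eta)\}\lambda^2V/2$. Lemma S.2 gives the lower bound.

*Upper bound.* Take $\lambda=(1+5\eta)\tau/V$. Define $Q$ by multiplying the law of $X$, the conditional law of $S(z)$ given $X$, and the conditional law of $Y(z)$ given $(X,S(z))$ by
$$1-\lambda\phi^X,\qquad 1-\lambda\phi^S_z,\qquad 1-\lambda\phi^Y_z,$$
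respectively. Make the arms independent given $X$. Integrating from the last stage to the first gives
$$\tau(Q)\le\tau-\lambda V(1-2\lambda/\underline n)^2,$$
which is nonpositive for small $\eta$. The chain rule and the same expansion give $\mathcal K(e,Q)=\{1+O(\eta)\}\lambda^2V/2$.

*Formula (5).* Under equal allocation,
$$V=\varsigma^2\Big(\frac{\rho^2}{u}+\frac{1-\rho^2}{u-\delta}\Big),\qquad \underline n=\frac{u-\delta}2,$$
so $\eta\le2\eta_0$. The fraction in (5) is the root $u^*>\delta$ of $\tau^2/(2V)=1$. Hence $I_\infty(u^*)=1+O(\eta_0)$, and Lemma S.1 gives (5). ∎

### S.2.7 Proof of Proposition 2

Fix a history $\omega$ at time $t$ whose surrogate values $s_i$ are distinct. Fix a value $y$ for the outcome due at time $t+1$, if there is one. Also fix values $(x,s'_0,s'_1)$ for the next subject, with $s'_0$ and $s'_1$ different from all the $s_i$.

For each $i\le t$, let $o_i$ have the observed baseline, $S(0)=S(1)=s_i$ and $Y(0)=Y(1)=y_i$. Here $y_i$ is the observed outcome if there is one, $y$ if the outcome is due next, and zero otherwise. Let $o_*$ have baseline $x$, surrogates $(s'_0,s'_1)$ and both outcomes zero.

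The law $Q$ that gives mass $1-\epsilon$ to $o_*$ and spreads the rest evenly over the $o_i$ is null. For $t=0$, take the point mass at $o_*$. Under $Q$, the history $\omega$ has positive probability and forces the next outcome to equal $y$. The supermartingale inequality, followed by $\epsilon\to0$, gives
$$\tfrac12\sum_zG_{t+1}(\omega,y,x,z,s'_z)\le G_t(\omega).$$

Under an atomless $P$, the required distinctness holds almost surely. Integrating this inequality shows that $(G_t)$ is a supermartingale under $P$ as well. Ville's inequality completes the proof. ∎
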